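# The CP Rank of the Shapley–Taylor Weight Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines the CANDECOMP/PARAFAC (CP) rank of the weight tensor of the Shapley–Taylor Interaction Index (STII). This rank is the least number of forward passes through a tensor network from which all interactions can be recovered exactly. There are three main results. First, for $n$ features and every fixed order $k$, the rank is $n^{k+1}/(2\,k!)+O(n^k)$. Sharing passes among interactions therefore saves nothing to leading order. Second, for the Shapley value and all sufficiently large $n$, the rank is exactly $n(n-1)/2+2$ when $n$ is even and $(n-1)^2/2+3$ when $n$ is odd. Third, the CP rank asymptotically exceeds the largest Tensor Train (TT) rank by the factor $(k+1)^{k+1}/(2k^k)$, so no unfolding can certify these values. The lower bounds come from a block Hankel matrix. Its rank is shown to bound the CP rank from below for every linear map that depends only on derivatives of bounded order along the diagonal, once $n$ is large.

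## 1. Introduction

Attribution and interaction indices are linear maps on set functions. The coefficients of such a map form a tensor, with one mode for the output and one binary mode for each feature. Decompositions of this tensor correspond to ways of computing the index.

The STII [3] extends the Shapley value to groups of at most $k$ features. Hasegawa and Okada [1], extending the first-order construction of Marzouk, Bassan, and Katz [2], expressed it as the contraction of a value tensor with a weight tensor. They argued that the TT format is uniquely suited to this weight tensor, and they set the CP format aside because of the inclusion–exclusion expansion of a higher-order difference. A difference operator, however, acts factor by factor and sends a rank-one tensor to a tensor of rank at most one. This raises a question that their analysis leaves untouched: what is the CP rank of the weight tensor?

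The question has a computational meaning. Each rank-one term is a forward pass, that is, a contraction of the value tensor with one vector per feature. Gauss quadrature computes a single interaction from about $n/2$ passes. The $\binom nk$ top-order interactions are closely related, and a pass at a well-chosen point might contribute to many of them. The output-size bound $\Omega(n^k)$ of [1] leaves room for a saving of order $n$.

This paper shows that not even a constant factor can be saved. About $n/2$ passes per interaction are necessary, even if they are chosen adaptively and use arbitrary vectors. For the Shapley value with sufficiently many features, we obtain the exact number.

## 2. Related Work

Owen [4] wrote the Shapley value as an integral of the gradient of the multilinear extension along the diagonal, and [3] gives the corresponding formula for STII. TN-SHAP [5] uses polynomial interpolation. It takes $2n^2$ forward passes for all Shapley values and $2^k(n-k+1)$ for each Shapley interaction of order $k$. TN-SHAP-G [6] shares intermediate contractions at each interpolation node. QuadraSHAP [7] and Quadrature-TreeSHAP [8] use Gauss–Legendre quadrature, which halves the number of nodes. Our upper bounds are small refinements of this idea. The new content lies in the lower bounds, where passes need not lie near the diagonal.

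Earlier rank results concern other formats or other tensors. The Shapley weight tensor has a TT representation with bond dimension $n^2$ [2]. Kim and Lee [9] represent the faithful interaction operator in TT form, and Katar [10] studies cut ranks of value tensors. Uribarri and Matakos [11] prove sharp lower bounds on coalition queries for games of bounded interaction order. A coalition query is a forward pass at a vertex of the cube, so their model is more restrictive than ours.

The standard tools for bounding tensor rank include the substitution method [12] and generalized unfoldings [13]. Hankel matrices govern the rank of binary forms by Sylvester's theorem [14], and the rank of a single tangent vector to a Segre variety is known [15]. Theorem 4.6 extends the Hankel lower bound from symmetric binary tensors to arbitrary families of bounded-order derivatives along the diagonal. To our knowledge, the CP rank of the weight tensor has not previously been determined, even for $k=1$.

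## 3. Preliminaries

### 3.1. Notation

Write $[n]=\{1,\dots,n\}$ and $x^T=\prod_{i\in T}x_i$. Let $U$ be the space of complex multilinear polynomials in $x_1,\dots,x_n$, and let $U_A$ be the subspace involving only the variables in $A$. For $f\in U$, put $\bar f(t)=f(t\mathbf 1)$ and $\partial_Sf=(\prod_{i\in S}\partial_i)f$. Let $P_j$ be the space of univariate polynomials of degree at most $j$. The map $g\mapsto\bar g$ sends $U_A$ onto $P_{|A|}$.

Throughout, $k\ge1$ is fixed, $n>2k$, and
$$
m=\lfloor n/2\rfloor-k+1,\qquad D(j)=\binom jk-\binom j{k-1}.
$$
Constants in asymptotic notation depend only on $k$.

### 3.2. Value Functions and Discrete Derivatives

A value function $F:2^{[n]}\to\mathbb R$ is identified with its multilinear extension $f=\sum_Tf_Tx^T$, which agrees with $F$ on $\{0,1\}^n$. For disjoint $S$ and $T$, let
$$
\delta_SF(T)=\sum_{W\subseteq S}(-1)^{|S|-|W|}F(T\cup W).
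$$
In particular, $\delta_SF(\varnothing)=f_S$.

### 3.3. Shapley–Taylor Interaction Index

The STII of order $k$ is the map $I=(I_S)_{|S|\le k}$. For $|S|<k$ it is $I_S(f)=f_S$. For $|S|=k$ it is
$$
I_S(f)=\frac kn\sum_{T\subseteq[n]\setminus S}\frac{\delta_SF(T)}{\binom{n-1}{|T|}}
=\int_0^1\partial_Sf(t\mathbf 1)\,d\mu(t),\qquad d\mu=k(1-t)^{k-1}dt. \tag{3.1}
$$
The second equality is the beta integral [3]. When $k=1$, the components $\phi_i=I_{\{i\}}$ are the Shapley values, and $\sum_i\phi_i(f)=\bar f(1)-\bar f(0)$.

### 3.4. Tensor Representation and CP Rank

The weight tensor $\widetilde{\mathcal W}^{(k)}$ has modes $(S,\tau_1,\dots,\tau_n)$. Its entry is the coefficient, in $I_S$, of the value of the coalition encoded by $\tau$.

A *product functional* is a linear functional on $U$ of the form
$$
\Lambda(x^T)=\prod_{i\in T}\beta_i\prod_{i\notin T}\alpha_i .
$$
Examples are the evaluation $\mathrm{ev}_p(f)=f(p)$, the derivative $\partial_Sf(t\mathbf 1)$, and the coefficient $f_T$. Values and coefficients differ by a mode-wise change of basis, so the real product functionals are exactly the forward passes.

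Let $\Phi:U\to E$ be a linear map into a finite-dimensional space. Define $\operatorname{cp}(\Phi)$ as the least $N$ for which $\Phi=\sum_{r=1}^Nc_r\Lambda_r$, with $c_r\in E$ and product functionals $\Lambda_r$. Then $\operatorname{cp}(I)$ is the CP rank of $\widetilde{\mathcal W}^{(k)}$. Our constructions are real and our lower bounds hold over $\mathbb C$, so the rank results apply over both fields.

## 4. Problem Formulation

### 4.1. Objective

We first state the value of $\operatorname{cp}(I)$. We then translate it into a number of passes and compare it with the TT ranks. Finally, we give the structural theorem behind the lower bounds. The appendix contains the full proofs.

### 4.2. CP Rank of the Weight Tensor

**Theorem 4.1 (CP Rank at Every Fixed Order).** *There is $n_0(k)$ such that, for all $n\ge n_0(k)$,*
$$
\left[\binom nk-\binom n{k-1}\right]m\;\le\;\operatorname{cp}(I)\;\le\;\binom nk m+2\sum_{j<k}\binom nj .
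$$
*In particular, $\operatorname{cp}(I)=\dfrac{n^{k+1}}{2\,k!}+O(n^k)$.*

**Theorem 4.2 (Exact Rank of the Shapley Value).** *For all sufficiently large $n$, the map $\phi=(\phi_1,\dots,\phi_n)$ satisfies*
$$
\operatorname{cp}(\phi)=\begin{cases}n(n-1)/2+2,& n\text{ even},\\[2pt] (n-1)^2/2+3,& n\text{ odd}.\end{cases}
$$
*The same formula holds when the component $I_\varnothing$ is included.*

### 4.3. Computational Complexity and Scalability

#### 4.3.1. Number of Passes

A *gradient pass* returns the value of a forward pass together with its derivatives with respect to all input vectors, as in backpropagation.

**Corollary 4.3 (Optimal Number of Passes).** *Consider deterministic, possibly adaptive algorithms that compute $I(f)$ exactly for every value function.*

1. *The least worst-case number of forward passes is the real CP rank of $\widetilde{\mathcal W}^{(k)}$. This remains true if the TT ranks of the value tensor are promised to be at most that number.*
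2. *At least $\operatorname{cp}(I)/(n+1)=(1-o(1))\,n^k/(2\,k!)$ gradient passes are needed. For the Shapley values and sufficiently large even $n$, the optimal number is exactly $n/2$.*

#### 4.3.2. TT Structure

Let $\rho_j$ be the rank of an unfolding of $\widetilde{\mathcal W}^{(k)}$ whose columns are indexed by $j$ feature modes. Up to symmetry and transposition, these are all the unfoldings. The numbers $\rho_j$ are also the minimal TT ranks in the mode order $(S,\tau_1,\dots,\tau_n)$ used in [2].

**Lemma 4.4 (Unfolding Ranks).** *For $2k\le j\le n$,*
$$
D(j)\min\{n-j+1,\,j-2k+1\}\le\rho_j\le\binom jk\min\{n-j+1,\,j-k+1\}+(j+1)\sum_{i<k}\binom ji .
$$
*Consequently,*
$$
\max_j\rho_j=\frac{k^k}{(k+1)^{k+1}}\cdot\frac{n^{k+1}}{k!}+O(n^k).
$$
*Moreover, $\operatorname{cp}(\phi)\ge(n-2)^2/2$ for every $n\ge4$.*

The best unfolding thus misses the CP rank by an asymptotic factor of $2$ for $k=1$ and $27/8$ for $k=2$. The factor grows linearly with $k$.

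### 4.4. Structure of Maps of Bounded Order

#### 4.4.1. The Hankel form

Call $f\in U$ *$j$-flat* if $\partial_Sf(t\mathbf 1)\equiv0$ whenever $|S|<j$. Equivalently, $f$ vanishes to order at least $j$ along the diagonal. A linear map $\Phi:U\to E$ has *order at most $k$* if it annihilates every $(k+1)$-flat polynomial. The map $I$ has this property.

A *difference product* is a polynomial $(x_{i_1}-x_{j_1})\cdots(x_{i_k}-x_{j_k})$ with $2k$ distinct indices. Let $\Sigma_B$ be the span of the difference products with indices in $B$, and put $\Sigma=\Sigma_{[n]}$. For $|B|\ge2k$, this is the Specht module of shape $(|B|-k,k)$. It has dimension $D(|B|)$ and is irreducible under the permutations of $B$ [16].

Let $d=n-2k$. For $\Delta\in\Sigma$ and $q\in P_d$, say that $f$ has *leading term* $\Delta\otimes q$ if $f$ is $k$-flat and
$$
\partial_Sf(t\mathbf 1)=q(t)\,\partial_S\Delta\qquad\text{for all }|S|=k.
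$$
If $\Delta$ is a difference product and $g$ is multilinear in the other $d$ variables, then $\Delta g$ has leading term $\Delta\otimes\bar g$. By linearity, every $\Delta\otimes q$ occurs. Two polynomials with the same leading term differ by a $(k+1)$-flat polynomial.

Hence a map $\Phi$ of order at most $k$ defines a bilinear map $\sigma_\Phi(\Delta,q)=\Phi(f)$, where $f$ is any polynomial with leading term $\Delta\otimes q$. Put $a=\lceil d/2\rceil$ and $b=\lfloor d/2\rfloor=m-1$. The *Hankel form* of $\Phi$ has row space $E^*\otimes P_a$, column space $\Sigma\otimes P_b$, and entries
$$
H_\Phi(e\otimes u,\ \Delta\otimes v)=e\bigl(\sigma_\Phi(\Delta,uv)\bigr).
$$
It is linear in $\Phi$. Denote its rank by $h(\Phi)$.

For $p\in\mathbb C^n$, let $\ell(p)$ be the least number of coordinates that must be changed to make $p$ constant. When $\ell(p)<n/2$, let $t_p$ be the majority value and put $z_p=p-t_p\mathbf 1$. The coordinates in the support of $z_p$ are called *exceptional*.

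**Lemma 4.5 (Two Hankel Forms).**

1. *$h(I)=D(n)\,m$.*
2. *If $\ell(p)\le k$, then $\mathrm{ev}_p$ has order at most $k$, and $\sigma_{\mathrm{ev}_p}(\Delta,q)=\Delta(p)q(t_p)$. Thus $h(c\,\mathrm{ev}_p)\le1$ for every $c\in E$, and this rank is zero if $\ell(p)<k$.*

*Proof.* The rows of $H_I$ with $|S|<k$ vanish. The other entries are $\partial_S\Delta\cdot\int uv\,d\mu$. This is the Kronecker product of a matrix of rank $D(n)$ and a moment matrix. The moment matrix has rank $m$, because $\int v^2d\mu>0$ for nonzero real $v$.

For the second claim, use $f(p)=\sum_Sz_p^S\,\partial_Sf(t_p\mathbf 1)$ and $\Delta(z_p)=\Delta(p)$. The monomial $z_p^S$ vanishes when $|S|>\ell(p)$. ∎

#### 4.4.2. A Hankel lower bound for CP rank

A general evaluation does not have order at most $k$, so it has no Hankel form. The usual term-by-term rank argument is therefore unavailable. The next theorem shows that such terms, once combined into a map of order at most $k$, are strictly less efficient than terms with $\ell(p)=k$.

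**Theorem 4.6 (Hankel Lower Bound).** *For every $k\ge 1$ there are $\eta>0$ and $n_0$ with the following property. If $n\ge n_0$, the set $Z\subset\mathbb C^n$ is finite, and $\Phi=\sum_{p\in Z}c_p\,\mathrm{ev}_p$ has order at most $k$, then*
$$
h(\Phi)\le\#\{p\in Z:\ell(p)=k\}+(1-\eta)\,\#\{p\in Z:\ell(p)>k\}. \tag{4.1}
$$
*Moreover, $\operatorname{cp}(\Phi)\ge h(\Phi)$ for every map $\Phi$ of order at most $k$.*

*Proof sketch.* We may assume that every point has $\ell(p)>k$. For most points with few exceptional coordinates, an error-correcting multilinear polynomial recovers $u(t_p)$, so one linear condition on the rows removes each of them. The points with many exceptional coordinates satisfy many orthogonality relations. These force their contribution to be a small fraction of the number of terms. One further orthogonality relation gives the gain $\eta$, which absorbs all losses. Appendix A.2 gives the full proof.

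## 5. Discussion

The CP format represents the STII weight tensor with polynomially many terms. For fixed $k$, its rank is within a constant factor of the largest TT rank in the layout of [2]. That rank is nevertheless larger than the output size by a factor of about $n/2$.

The proof of Theorem 4.1 uses only that $\mu$ is a probability measure on $[0,1]$ with infinite support. The same bounds therefore hold for the order-$k$ Shapley interaction index, for which $\mu$ is uniform [17].

The results have three limitations. First, the threshold $n_0$ produced by the proof is very large. For moderate $n$, Lemma 4.4 gives the correct order for every $k$ and the correct leading constant for $k=1$. Second, for $k\ge2$ the term of order $n^k$ remains undetermined. Third, the bounds concern exact computation through passes. They do not bound the arithmetic cost of algorithms that read the TT cores directly.

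Lemma 4.4 also shows that the border rank has order $n^{k+1}$. Its leading constant remains open.

## 6. Conclusion

The STII weight tensor has CP rank $(1+O(1/n))\binom nk\,n/2$, and the Shapley weight tensor has a closed-form rank for large $n$. Applying Gauss quadrature to each interaction separately is therefore asymptotically optimal among all deterministic exact methods based on forward passes.

## Appendix

### A.1. Auxiliary Lemmas

For $\zeta\in\mathbb C$, define the *inversion at $\zeta$* by
$$
f^*(x)=x_1\cdots x_n\,f(\zeta+1/x_1,\dots,\zeta+1/x_n),\qquad \Phi^*(f^*)=\Phi(f).
$$
In each mode, this is the invertible linear map $1\mapsto x_i$, $x_i-\zeta\mapsto1$. It therefore preserves CP rank.

**Lemma A.1 (Inversion).**

1. *Inversion preserves $h$ and the property of having order at most $k$. For $K\le a$, it carries the rows $E^*\otimes(t-\zeta)^KP_{a-K}$ to the rows $E^*\otimes P_{a-K}$.*
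2. *For all but finitely many $\zeta$, a given nonzero product functional becomes a multiple of an evaluation.*
3. *If $\zeta$ is not a coordinate of $p$, then $\mathrm{ev}_p$ becomes a nonzero multiple of $\mathrm{ev}_{p'}$, where $p'_i=1/(p_i-\zeta)$. In particular, $\ell(p')=\ell(p)$.*

*Proof.* Near a nonzero diagonal point, inversion is an analytic change of variables that preserves the diagonal, followed by multiplication by a nonvanishing function. It therefore preserves flatness in both directions.

For a difference product $\Delta$ we have $(\Delta g)^*=(-1)^k\Delta g^*$, where $g^*$ is taken in the other $d$ variables. Its diagonal restriction is $t^d\bar g(\zeta+1/t)$. Since $a+b=d$, the two Hankel forms agree up to sign under $u\mapsto t^au(\zeta+1/t)$ and $v\mapsto t^bv(\zeta+1/t)$. This proves the first claim.

In mode $i$, a transformed product functional takes the value $\beta_i-\zeta\alpha_i$ on $1$ and the value $\alpha_i$ on $x_i$. The other two claims follow. ∎

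**Lemma A.2 (Sampling).** *Let $H$ be a matrix, and let $Q$ be a random orthogonal projector with $\mathbb EQ\succeq\theta\,\mathrm{Id}$. Then $\mathbb E\operatorname{rank}(HQ)\ge\theta\operatorname{rank}H$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $(\ker H)^\perp$. The eigenvalues of $\Pi Q\Pi$ lie in $[0,1]$, so
$$
\operatorname{rank}(HQ)=\operatorname{rank}(\Pi Q)\ge\operatorname{tr}(\Pi Q\Pi).
$$
Take expectations. ∎

**Lemma A.3 (Error-Correcting Lift).** *Let $O\subset A$, with $|O|=K$ and $|A|=a\ge2K$. There is a linear map $u\mapsto G_u$ from $P_{a-K}$ to $U_A$ with the following property. If $p_i=t$ for all $i\in O$, and $p_i\ne t$ for at most $K$ indices $i\in A$, then $G_u(p)=u(t)$. In particular, $\overline{G_u}=u$.*

*Proof.* Put $M=a-K$. It suffices to treat $u=t^j$. For $j\le K$, take a product of $j$ variables from $O=\{o_1,\dots,o_K\}$. For $K<j\le M$, consider the bilinear form
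$$
(\alpha,\psi)\longmapsto[y^j]\,\alpha(y)\psi(y)(1+y)^{M-K}\qquad\text{on }P_K\times P_K .
$$

This form is nondegenerate. Indeed, if $\psi$ is in its kernel, the coefficients of $y^{j-K},\dots,y^j$ in $\psi(y)(1+y)^{M-K}$ vanish. That polynomial then has at most $M-K$ terms and a zero of order at least $M-K$ at $-1$. Applying $(y\,d/dy)^i$ at $-1$, for $0\le i<M-K$, gives a Vandermonde system that forces the polynomial to vanish. (This is Hajós's argument for sparse polynomials.)

Choose $\alpha=\sum_i\alpha_iy^i$ so that the form equals $\psi(0)$ for every $\psi$, and set
$$
G=[y^j]\Bigl(\sum_{i=0}^K\alpha_i\,x_{o_1}\cdots x_{o_i}\,y^i\Bigr)\prod_{l\in A\setminus O}(1+x_ly).
$$
At an admissible point with $t=1$, the last product is $\psi(y)(1+y)^{M-K}$ for some $\psi\in P_K$ with $\psi(0)=1$. Hence $G(p)=1$. Since $G$ is homogeneous of degree $j$, the claim follows for $t\ne0$. It follows for $t=0$ by continuity. ∎

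Below, vectors indexed by a finite set are multiplied entrywise, and orthogonality refers to the bilinear pairing $\langle x,y\rangle=\sum_px_py_p$.

**Lemma A.4 (Growth).** *Let $X,Y\subseteq\mathbb C^\Omega$ be subspaces whose pairing has rank $r$. Suppose that $g_1,\dots,g_s\in\mathbb C^\Omega$ satisfy $X\perp(\prod_{j\in J}g_j)Y$ for every nonempty $J\subseteq[s]$. Then*
$$
sr\le|\Omega|+\sum_{j=1}^s\#\{p\in\Omega:g_j(p)=0\}.
$$

*Proof.* Put $Y_0=Y$ and $Y_j=Y+g_jY_{j-1}$. The pairing of $Y_j$ with $X$ has rank at least $r$ and annihilates $g_jY_{j-1}$. Therefore
$$
\dim Y_j\ge r+\dim(g_jY_{j-1})\ge r+\dim Y_{j-1}-\#\{p:g_j(p)=0\}.
$$
Sum over $j$ and use $\dim Y_s\le|\Omega|$. ∎

### A.2. Proof of Theorem 4.6

By Lemma A.1, the last assertion follows from (4.1). By Lemma 4.5, we may subtract all terms with $\ell(p)\le k$. It remains to prove $h(\Phi)\le(1-\eta)N$ when $N=|Z|$ and every $p\in Z$ has $\ell(p)>k$.

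Set $\varepsilon=4^{-k-1}$, $\kappa=\varepsilon/10$, and $\eta=\kappa/3$. Choose an integer $s$, and then an integer $K$, such that
$$
\frac1s+\Bigl(1-\frac1{5s}\Bigr)^K\le\frac{\varepsilon\kappa}2. \tag{A.1}
$$
These constants depend only on $k$. We take $n$ large, and every $o(1)$ below is uniform in $\Phi$ and $Z$.

**Step 1: Reducing the row degree.** Choose $L=\lfloor(a+1)/K\rfloor$ distinct numbers that are not coordinates of points of $Z$. The derivatives of orders $0,\dots,K-1$ at these numbers are independent functionals on $P_a$. Extend them to a coordinate system, and declare it orthonormal.

For a uniformly random choice $\zeta$ among these numbers, the projector onto $(t-\zeta)^KP_{a-K}$ has expectation at least $(1-1/L)\mathrm{Id}$. Apply Lemma A.2 to the rows, and invert at a suitable $\zeta$. By Lemma A.1, we may then assume that the restriction $H$ of $H_\Phi$ to the rows $\mathcal R=E^*\otimes P_{a-K}$ has rank
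$$
R\ge(1-o(1))\,h(\Phi). \tag{A.2}
$$

**Step 2: Near and far points.** Call $p$ *near* if $\ell(p)\le K$, and *far* otherwise. Define a linear map on $\mathcal R$ by
$$
\xi(e\otimes u)=\bigl(e(c_p)\,u(t_p)\bigr)_{p\text{ near}} .
$$
Let $V=\ker\xi$, and let $R_V$ be the rank of $H$ on the rows $V$. Then
$$
R\le\operatorname{rank}\xi+R_V. \tag{A.3}
$$
These quantities do not depend on the random choices that follow.

**Step 3: A random partition.** Partition $[n]$ uniformly into $A,B,C$, with $|A|=a$ and $|B|=\nu=\lfloor n/4\rfloor$. Then $|C|=b-(\nu-2k)$. Choose uniformly a $K$-subset $O\subset A$, and disjoint subsets $C_1,\dots,C_s\subset C$ of size $\lfloor|C|/s\rfloor$.

Fix $b+1$ distinct numbers that are not coordinates of points of $Z$. Independently choose a uniform subset of $|C|$ of them, label its elements $(\zeta_i)_{i\in C}$, and put $\lambda=\prod_{i\in C}(x_i-\zeta_i)$. The *sampled columns* are
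$$
\Sigma_B\otimes\bar\lambda P_{\nu-2k}\subseteq\Sigma\otimes P_b .
$$

Give $\Sigma$ a permutation-invariant inner product. By Schur's lemma, the projector onto $\Sigma_B$ has expectation $(D(\nu)/D(n))\mathrm{Id}$. On $P_b$, use the values at the $b+1$ fixed numbers as orthonormal coordinates. Then $\bar\lambda P_{\nu-2k}$ is a uniformly random coordinate subspace of dimension $\nu-2k+1$. The projector onto the sampled columns therefore has expectation $\theta\,\mathrm{Id}$, where
$$
\theta=\frac{D(\nu)}{D(n)}\cdot\frac{\nu-2k+1}{b+1}=2\varepsilon+o(1).
$$

Using Lemma A.3, define $\gamma:\mathcal R\to\mathbb C^Z$ by
$$
\gamma(e\otimes u)_p=e(c_p)\,G_u(p)\,\lambda(p).
$$
Let $Y\subseteq\mathbb C^Z$ be spanned by the value vectors of the polynomials $\Delta g\in U_B$, where $\Delta$ is a difference product. This space depends only on $B$. The polynomial $G_u\lambda\Delta g$ is multilinear and has leading term $\Delta\otimes u\bar\lambda\bar g$. Hence
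$$
\langle\gamma(w),\Delta g\rangle=H(w,\ \Delta\otimes\bar\lambda\bar g)\qquad(w\in\mathcal R). \tag{A.4}
$$

Call a near point *spoiled* if it has an exceptional coordinate in $O$. The expected number of spoiled points is at most $K^2N/n$. At every unspoiled near point,
$$
\gamma(w)_p=\lambda(p)\,\xi(w)_p,\qquad\lambda(p)\ne0. \tag{A.5}
$$

For $C'\subseteq C$, take a generic linear form in the variables of $C'$ whose coefficients sum to zero. Divide it by $\prod_{i\in C'}(x_i-\zeta_i)$, and let $g_{C'}\in\mathbb C^Z$ be the value vector of the quotient. Then $g_{C'}(p)=0$ exactly when $p$ is constant on $C'$. For every nonempty family of pairwise disjoint sets $C'\subseteq C$,
$$
\gamma(\mathcal R)\perp\Bigl(\prod_{C'}g_{C'}\Bigr)Y. \tag{A.6}
$$
Indeed, the denominators cancel against $\lambda$. What remains of $G_u\lambda\Delta g\prod g_{C'}$ is a multilinear, $(k+1)$-flat polynomial, and $\Phi$ annihilates it.

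**Step 4: Bounding $R_V$.** Let $\Omega$ consist of the far and the spoiled points. By (A.5), $\gamma(V)$ is supported on $\Omega$. By (A.4) and Lemma A.2, its pairing with $Y$ has expected rank at least $\theta R_V$.

Let $p$ be far, and condition on one uniformly chosen element of $C_j$. At least $K$ coordinates of $p$ differ from the coordinate at that element. The rest of $C_j$ is a uniform subset of the other $n-1$ indices, of density at least $1/(5s)$. Thus $p$ is constant on $C_j$ with probability at most $(1-1/(5s))^K$.

Apply Lemma A.4 on $\Omega$ to $\gamma(V)$, $Y$, and $g_{C_1},\dots,g_{C_s}$, and take expectations. This gives
$$
\theta R_V\le\Bigl[\frac1s+\Bigl(1-\frac1{5s}\Bigr)^K+\frac{K^2}n\Bigr]N .
$$
Since $\theta\ge\varepsilon$ for large $n$, (A.1) yields
$$
R_V\le(\kappa/2+o(1))N. \tag{A.7}
$$

**Step 5: Bounding $\operatorname{rank}\xi$.** By (A.6), $\dim\gamma(\mathcal R)+\dim(g_CY)\le N$. Together with (A.5), this gives
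$$
\operatorname{rank}\xi\le N-\dim(g_CY)+\#\{\text{spoiled points}\}. \tag{A.8}
$$

For each $B$, fix a set $Z_B\subseteq Z$ such that restriction from $Y$ to $\mathbb C^{Z_B}$ is an isomorphism. Then $\dim(g_CY)$ is at least the number of points of $Z_B$ that are nonconstant on $C$. We estimate that number with three observations.

- By (A.4) and Lemma A.2, $\mathbb E|Z_B|=\mathbb E\dim Y\ge\theta R$.
- If $p$ is constant outside $B$, then $p$ has a majority value and $B$ contains all its exceptional coordinates. There are at least $k+1$ of these, so this event has probability at most $4^{-k-1}=\varepsilon$.
- Given $B$, the set $C$ is a uniform subset of $[n]\setminus B$ of density $1/3+o(1)$. It contains any two prescribed indices outside $B$ with probability at least $1/10$. So a point that is nonconstant outside $B$ is nonconstant on $C$ with probability at least $1/10$.

It follows that $\mathbb E\dim(g_CY)\ge(\theta R-\varepsilon N)/10$. Taking expectations in (A.8), we obtain
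$$
\operatorname{rank}\xi\le(1+\kappa+o(1))N-(2\kappa+o(1))R .
$$

Combining this with (A.3) and (A.7) gives
$$
(1+2\kappa+o(1))R\le(1+\tfrac32\kappa+o(1))N .
$$
Finally, $(1+\frac32\kappa)/(1+2\kappa)<1-\kappa/3$. By (A.2), $h(\Phi)\le(1-\eta)N$ once $n$ is large enough. ∎

### A.3. Proof of Theorem 4.1

The lower bound follows from Theorem 4.6 and Lemma 4.5.

For the upper bound, take the $m$-node Gauss rule for $\mu$. It has distinct nodes in $(0,1)$ and positive weights, and it is exact through degree $2m-1\ge n-2k$ [18]. Applying it to (3.1) uses $\binom nkm$ product functionals.

The quadrature error for $I_S$ is a linear combination of the coefficients of degree greater than $n-2k$ in $\partial_Sf(t\mathbf 1)$. These are sums of coefficients $f_T$ with $|T|>n-k$. There are $\sum_{j<k}\binom nj$ such functionals $f_T$, and they correct all the errors at once. The components $I_S=f_S$ with $|S|<k$ require the same number again. ∎

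### A.4. Proof of Theorem 4.2

Here $k=1$ and $m=\lfloor n/2\rfloor$. Put $R=h(\phi)=(n-1)m$. The claim is that the rank is $R+2$ for even $n$ and $R+3$ for odd $n$.

**Upper bound.** Apply the $m$-node Gauss rule to $\phi_1,\dots,\phi_{n-1}$. It is exact for even $n$. For odd $n$, every error is a multiple of the single coefficient $f_{[n]}$. The two further functionals $\bar f(1)$ and $\bar f(0)$ then determine $\phi_n$ and $I_\varnothing$.

**Normalization.** Take a minimal decomposition, with $N\le R+3$ terms. Invert at a generic $\zeta$, and continue to write $\phi$ for the transformed map. Then $\phi=\sum_{p\in Z}c_p\,\mathrm{ev}_p$. By minimality, the evaluations are linearly independent and every $c_p$ is nonzero. Inequality (4.1) shows that
$$
Z'=\{p\in Z:\ell(p)\ge2\}\quad\text{has size }M\le3/\eta .
$$

Two identities survive inversion. First,
$$
\sum_i\phi_i(f)=\alpha_0\bar f(\tau_0)+\alpha_1\bar f(\tau_1),\qquad\alpha_0\alpha_1\ne0,\quad\tau_0\ne\tau_1. \tag{A.9}
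$$
Second, for odd $n$,
$$
(\phi_i-\phi_n)(f)=\sum_{r=1}^mw_r\,(\partial_i-\partial_n)f(\omega_r\mathbf 1),\qquad w_r\neq 0, \tag{A.10}
$$
where the $m+2$ nodes $\tau_0,\tau_1,\omega_1,\dots,\omega_m$ are distinct. Before inversion, (A.10) is Gauss quadrature, because $(\partial_i-\partial_n)f(t\mathbf 1)$ has degree at most $n-2=2m-1$. Its form is preserved because
$$
(\partial_i-\partial_n)f^*(t\mathbf 1)=-t^{n-2}(\partial_i-\partial_n)f\bigl((\zeta+1/t)\mathbf 1\bigr).
$$

**Linearization.** We claim that, for large $n$, every $t_p$ is defined and
$$
\phi=\sum_{p\in Z}c_pL_p,\qquad L_p(f)=\bar f(t_p)+z_p\cdot\nabla f(t_p\mathbf 1). \tag{A.11}
$$
For $p\notin Z'$ we have $L_p=\mathrm{ev}_p$. So suppose $M\ge1$, and consider $\Phi'=\sum_{p\in Z'}c_p\,\mathrm{ev}_p$, which has order at most one.

Starting from $J=\varnothing$, add an index to $J$ whenever this enlarges the space $U_J|_{Z'}$. The process stops with $|J|\le M-1$. At that point the space is stable under multiplication by every $x_i$ with $i\notin J$, so it equals $U|_{Z'}=\mathbb C^{Z'}$.

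For $p\in Z'$, choose $g\in U_J$ equal to one at $p$ and zero on the rest of $Z'$. For distinct $i,j,l,r\notin J$, applying $\Phi'$ to $g\,(x_i-x_j)(x_l-x_r)$ gives
$$
(p_i-p_j)(p_l-p_r)=0 .
$$
Hence all but at most one of the coordinates of $p$ outside $J$ are equal. So $t_p$ is defined, and the vectors $z_p$, for $p\in Z'$, are supported on a common set $J'$ of size at most $2M$.

Let $T\subseteq J'$ with $|T|\ge2$, and let $t\in\{t_p:p\in Z'\}$. Apply $\Phi'$ to the $2$-flat polynomial
$$
\prod_{i\in T}(x_i-x_{o(i)})\prod_{t'\ne t}(x_{o(t')}-t').
$$
Here $t'$ ranges over the other members of $\{t_p:p\in Z'\}$, and the indices $o(\cdot)$ are distinct and lie outside $J'$. The result is
$$
\sum_{p\in Z',\ t_p=t}c_p\,z_p^T=0 .
$$
Thus all Taylor terms of order at least two cancel, which proves (A.11).

**Two additional terms.** Define $\xi:E^*\otimes P_a\to\mathbb C^Z$ by $\xi(e\otimes u)_p=e(c_p)u(t_p)$. By (A.11),
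$$
H_\phi(w,\Delta\otimes v)=\sum_p\xi(w)_p\,\Delta(p)\,v(t_p).
$$
So $\ker\xi$ is contained in the left kernel $\mathcal N$ of $H_\phi$, and
$$
N\ge\operatorname{rank}\xi=R+\dim\xi(\mathcal N). \tag{A.12}
$$

Let $e_0\in E^*$ be the sum of the coordinates. By (A.9), $e_0\otimes P_a\subseteq\mathcal N$. The image of this space under $\xi$ has dimension $\min\{a+1,|\Theta|\}$, where $\Theta=\{t_p:e_0(c_p)\ne0\}$.

For symmetric $f$, the restriction $\bar f$ is an arbitrary element of $P_n$, and
$$
L_p(f)=\bar f(t_p)+\frac1n\Bigl(\sum_iz_{p,i}\Bigr)\bar f'(t_p). \tag{A.13}
$$
Suppose $|\Theta|\le2$. Values and first derivatives at up to four distinct nodes are independent on $P_n$ when $n\ge7$. Comparing (A.9) with (A.11) therefore forces $\Theta=\{\tau_0,\tau_1\}$, and
$$
\sum_{t_p=\tau_j}e_0(c_p)L_p(f)=\alpha_j\bar f(\tau_j)\qquad(f\text{ symmetric},\ j=0,1). \tag{A.14}
$$
In every case $|\Theta|\ge2$, so $N\ge R+2$. This settles even $n$.

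**A third term for odd $n$.** Suppose $n=2m+1$ and $N=R+2$. Then $a=m$. By (A.12), we have $\Theta=\{\tau_0,\tau_1\}$ and $\xi(\mathcal N)=\xi(e_0\otimes P_a)$.

For $i<n$, let $e_i\in E^*$ be coordinate $i$ minus coordinate $n$, and put $y_{p,i}=e_i(c_p)$. Let $\pi=\prod_r(t-\omega_r)\in P_a$. By (A.10), $e_i\otimes\pi\in\mathcal N$. Hence there is $u_i\in P_a$ with
$$
y_{p,i}\,\pi(t_p)=e_0(c_p)\,u_i(t_p)\qquad(p\in Z).
$$
Thus $y_{p,i}=0$ unless $t_p$ is one of the $m+2$ nodes. On the points with $t_p=\tau_j$, the numbers $y_{p,i}$ are a fixed multiple of $e_0(c_p)$.

Now restrict $\phi_i-\phi_n=\sum_py_{p,i}L_p$ to symmetric polynomials. The left side vanishes. By (A.13) and (A.14), the right side is a combination of
$$
\bar f(\tau_0),\quad\bar f(\tau_1),\quad\bar f(\omega_r),\quad\bar f'(\omega_r)\qquad(1\le r\le m).
$$
These $2m+2=n+1$ functionals are independent on $P_n$, by Hermite interpolation. The coefficient of $\bar f(\omega_r)$ gives
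$$
\sum_{t_p=\omega_r}y_{p,i}=0. \tag{A.15}
$$

Next, fix $r$, and choose $q\in P_{n-2}$ equal to one at $\omega_r$ and zero at the other $m+1$ nodes. Evaluate $\phi_i-\phi_n$ on a polynomial with leading term $(x_j-x_n)\otimes q$. Comparing (A.10) with (A.11) gives
$$
\sum_{t_p=\omega_r}y_{p,i}\,(p_j-p_n)=w_r\,(1+\mathbf 1_{\{i=j\}})\qquad(i,j<n).
$$
The matrix on the right is nonsingular. The $n-1$ vectors $(y_{p,i})_{t_p=\omega_r}$ are therefore independent, and by (A.15) they lie in a hyperplane. So each node $\omega_r$ carries at least $n$ points. This gives $N\ge nm=R+m$, which contradicts $N=R+2$ for $m>2$. ∎

### A.5. Proof of Corollary 4.3

A real CP decomposition is itself an algorithm. For the converse, we use the standard argument that adaptivity does not help for linear problems [19].

Run the algorithm on $f=0$, and suppose that it makes $N$ forward passes, with $N$ below the real CP rank. Then some $I_S$ lies outside the span of the queried functionals $\Lambda_r$. The real linear system
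$$
\Lambda_1(f)=\dots=\Lambda_N(f)=0,\qquad I_S(f)=1
$$
is therefore solvable, and it has a solution with at most $N+1$ nonzero coefficients. Each monomial is a rank-one value tensor, so this solution has TT ranks at most $N+1$. The algorithm cannot distinguish it from zero, and so it errs on one of the two.

A gradient pass returns product functionals obtained by changing at most one input vector. Their span has dimension at most $n+1$, and a basis can be chosen among them. The same argument therefore gives the bound $\operatorname{cp}(I)/(n+1)$, and likewise $\operatorname{cp}(\phi)/(n+1)$ for the Shapley values.

For large even $n$, Theorem 4.2 gives $\operatorname{cp}(\phi)>(n+1)(n/2-1)$, so at least $n/2$ gradient passes are needed. The gradients at the $n/2$ Gauss–Legendre nodes suffice. ∎

### A.6. Proof of Lemma 4.4

Let $B$ be the set of $j$ column features, and let $A=[n]\setminus B$. The unfolding has entries $I_S(gg')$, with rows indexed by $S$ and $g\in U_A$, and columns indexed by $g'\in U_B$.

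For the lower bound, restrict to columns with leading term $\Delta\otimes v$, where $\Delta\in\Sigma_B$ and $v\in P_{j-2k}$. For $|S|=k$, the entries become
$$
\partial_S\Delta\int\bar g\,v\,d\mu. \tag{A.16}
$$
As in Lemma 4.5, this matrix has rank $D(j)\min\{n-j+1,\,j-2k+1\}$.

For the upper bound, fix $S\subseteq B$ with $|S|=k$. Its rows have entries $\int\bar g(t)\,\partial_Sg'(t\mathbf 1)\,d\mu$, so they span at most $\min\{n-j+1,\,j-k+1\}$ dimensions. Every other row is a combination of the coefficients of $\partial_Tg'(t\mathbf 1)$ for some $T\subseteq B$ with $|T|<k$. This proves the stated inequality.

The asymptotic formula follows because $x^k\min\{x,1-x\}$ attains its maximum on $[0,1]$ at $x=k/(k+1)$. The unfoldings with $j<2k$ have bounded rank.

The last claim uses the substitution method [12]. Let $k=1$, and let $|A|$ and $|B|$ differ by at most one. Write a decomposition as
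$$
\phi=\sum_{r=1}^Nc_r\,\Lambda_r^A\otimes\Lambda_r^B .
$$
By (A.16), the vectors $(\Lambda^B_r(g'))_r$, for $1$-flat $g'\in U_B$, span a space of dimension at least $(|B|-1)^2$. Choose a set $J$ of terms such that this space restricts isomorphically onto $\mathbb C^J$.

By subtracting a $1$-flat polynomial, we can write every element of $P_{|B|}$ as the diagonal restriction of a polynomial in $U_B$ that is annihilated by all $\Lambda_r^B$ with $r\in J$. Use these polynomials as rows in (A.16), with $A$ and $B$ exchanged. The resulting matrix has rank $(|A|-1)^2$, and only the terms outside $J$ contribute to it. Hence
$$
N\ge(|A|-1)^2+(|B|-1)^2\ge(n-2)^2/2. \qquad ∎
$$
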